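# Credible intervals for discovery probabilities: what is gained by knowing the species proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D_n(l)$ be the probability that the $(n+1)$-th draw from a population belongs to a species seen $l$ times in the first $n$ draws. A credible interval for $D_n(l)$ accounts for two unknowns: the list of species proportions, and the matching of the observed species to this list. We determine the fraction $R_n(l)$ of the posterior variance that is due to the first, under the two-parameter Poisson–Dirichlet prior with discount $\sigma\in(0,1)$ and for large samples generated by the model. For fixed $l$ its limit is an explicit Laguerre integral, equal to $(1-\sigma)\{\zeta(2-\sigma)-1\}$ when $l=0$. If $l$ is the first observed frequency beyond a diverging threshold of order $o(n)$, there is a transition at the order $n^{2\sigma/(1+2\sigma)}$. Below it, $R_n(l)$ tends to zero, and is equivalent to $\zeta(3/2)/(4\sqrt{\pi l})$ times the ratio of the observed to the smoothed frequency count. Above it, $R_n(l)$ tends to one. We also compare the intervals themselves, for every Gibbs-type prior with $\sigma\in(0,1)$ and an absolutely continuous mixing distribution. At diverging frequencies below the transition, the credible intervals agree to first order with those of an oracle who knows all the proportions.

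**Keywords:** Bayesian nonparametrics; credible intervals; discovery probability; Gibbs-type priors; Hoeffding decomposition; Laguerre polynomials; random matching.

## 1 Introduction

Discovery probabilities describe what one more draw will reveal about a population with infinitely many species. Let $q=(q_1\ge q_2\ge\cdots)$ be the species proportions, let $\boldsymbol X_n$ be a sample of size $n$, and let $N_i$ be the number of times that species $i$ occurs in it. The $l$-discovery is
$$D_n(l)=\sum_{i\ge1}q_i\,\mathbb 1\{N_i=l\}.$$
Its estimation goes back to Good (1953). In the Bayesian nonparametric approach of Lijoi et al. (2007) and Favaro et al. (2012), $q$ is random, and the species carry labels drawn independently of $q$ from a nonatomic distribution. For Gibbs-type priors, Arbel et al. (2017) obtained the posterior distribution of $D_n(l)$, and with it credible intervals.

Such an interval accounts for two different unknowns. One is $q$. The other is the rank in $q$ of each observed species, about which the labels say nothing. An oracle who is given $q$ is therefore still uncertain about $D_n(l)$. We ask how much shorter the oracle's interval is, and how the answer depends on $l$.

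The question is suggested by the simulations in Arbel et al. (2017, Table 2), where the experimenter does know $q$. Five samples from one population have values of $D_n(0)$ between $0.592$ and $0.605$, while each credible interval has length about $0.06$.

### 1.1 Preliminaries on $\hat{\mathcal D}_n(l)$ and on the oracle

Fix $\sigma\in(0,1)$. Let $K_n=k_n$ be the number of species in the sample, and $M_{j,n}=m_{j,n}$ the number with frequency $j$. We write $(a)_j=a(a+1)\cdots(a+j-1)$, and $a_n\simeq b_n$ if $a_n/b_n\to1$.

Under the two-parameter Poisson–Dirichlet prior $\mathrm{PD}(\sigma,\theta)$, with $\theta>-\sigma$, put $\alpha_0=\theta+\sigma k_n$ and $\alpha_l=(l-\sigma)m_{l,n}$ for $l\ge1$. Proposition 1 in Arbel et al. (2017) gives
$$D_n(l)\,|\,\boldsymbol X_n\sim\mathrm{Beta}(\alpha_l,\theta+n-\alpha_l),\qquad \hat{\mathcal D}_n(l):=\mathbb E[D_n(l)\,|\,\boldsymbol X_n]=\frac{\alpha_l}{\theta+n}.\tag{1.1}$$

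Under $\mathrm{PD}(\sigma,0)$ there is a function $T\in(0,\infty)$ of $q$ such that, almost surely,
$$\frac{K_n}{n^\sigma}\to T^{-\sigma},\qquad \frac{M_{j,n}}{K_n}\to p_j:=\frac{\sigma(1-\sigma)_{j-1}}{j!}.\tag{1.2}$$
See Pitman (2003, 2006). The Gibbs-type prior $Q_h$ is the prior with density $h(T)$ with respect to $\mathrm{PD}(\sigma,0)$. This is the class considered by Arbel et al. (2017), and it contains the PD and the normalized generalized Gamma priors. The numbers $m'_{j,n}=p_jk_n$ are the smoothed frequency counts of Favaro et al. (2016). Note that $\sum_jp_j=1$ and $p_j\simeq\sigma j^{-1-\sigma}/\Gamma(1-\sigma)$.

We call the distribution of $D_n(l)$ given $(q,\boldsymbol X_n)$ the *oracle law*. It does not depend on the prior. Denote its mean by $\tilde{\mathcal D}_n(l)$. For $l=0$, and for any $l$ with $m_{l,n}\ge1$, define
$$R_n(l)=\frac{\operatorname{Var}[\tilde{\mathcal D}_n(l)\,|\,\boldsymbol X_n]}{\operatorname{Var}[D_n(l)\,|\,\boldsymbol X_n]}.$$
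By the law of total variance, $R_n(l)$ is the fraction of the posterior variance that one expects to remove by learning $q$.

### 1.2 Contributions of the paper and outline

Under the PD prior we find three regimes. For fixed $l$, knowing $q$ removes an explicit positive fraction of the variance. For $1\ll l\ll n^{2\sigma/(1+2\sigma)}$ it removes a vanishing fraction, of which we give the exact equivalent. For $n^{2\sigma/(1+2\sigma)}\ll l\ll n$ it removes almost all of it. The middle regime extends well beyond the order $n^{\sigma/(1+\sigma)}$ at which the counts $m_{l,n}$ stop being large.

The ratio $R_n(l)$ does not seem to have been studied. The estimator $\tilde{\mathcal D}_n(1)$ appears in Cereda (2015), as a numerical benchmark for the PD prior in forensic statistics. The lower bounds for estimating $D_n(0)$ in Ayed et al. (2018) and Yi and You (2026) concern the worst case over a class of populations.

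The oracle law comes from a Gibbs distribution on matchings. For such distributions, Harchaoui et al. (2020) showed that conditional expectations are given to first order by a projection on additive functions, and we use this idea. They assume independent and identically distributed points and a compact Markov operator with a spectral gap. Duan et al. (2026) prove central limit theorems when the limiting densities are bounded above and below. Here there are infinitely many species and no spectral gap. Moreover, for growing $l$ the quantity of interest involves a vanishing part of the matching, possibly a single pair.

Han and Niles-Weed (2024) bound the order of the effect of one coordinate on a permutation mixture. Lemma 3 below lets us find the exact constant in our setting. Fan et al. (2026) study planted matchings in which noise and spacing are comparable. This is the analogue of our critical scale, where we do not identify the limit of $R_n(l)$.

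Section 2 treats fixed frequencies and Section 3 growing frequencies. Section 4 gives numerical values. All proofs are in the Appendix.

## 2 Oracle intervals at fixed frequencies

Let $G$ be a Gamma random variable with parameter $(1-\sigma,1)$. Let $L_l$ be the Laguerre polynomials defined by
$$\sum_{l\ge0}z^lL_l(y)=(1-z)^{\sigma-1}e^{-yz/(1-z)}.$$
They are orthogonal under the law of $G$, with $\mathbb E[L_l(G)^2]=(1-\sigma)_l/l!$.

**Theorem 1.** Consider the $\mathrm{PD}(\sigma,\theta)$ prior and a sequence of samples such that $k_n\to\infty$ and $m_{j,n}/k_n\to p_j$ for every $j\ge1$. For every fixed $l\ge0$,
$$R_n(l)\to R(l):=\frac{l!}{(1-\sigma)_l}\,\mathbb E\left[L_l(G)^2\frac{G}{e^G-1}\right].\tag{2.1}$$
Moreover, for fixed $J$, the oracle law of $nk_n^{-1/2}\big(D_n(l)-\tilde{\mathcal D}_n(l)\big)_{0\le l\le J}$ converges weakly, in posterior probability, to the centered Gaussian law with covariance
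$$\Sigma_{ll'}=\sigma\,\mathbb E\left[L_l(G)L_{l'}(G)\left(1-\frac{G}{e^G-1}\right)\right].\tag{2.2}$$

By (1.2), the assumption holds for almost every sample generated by the model. Without its last factor, (2.2) would be the limiting posterior covariance, which is diagonal. Thus, in the Laguerre basis, learning $q$ acts as multiplication by one function that does not depend on $\sigma$.

Since $\mathbb E[G^{i+1}/(e^G-1)]=(1-\sigma)_{i+1}\{\zeta(i+2-\sigma)-1\}$, each $R(l)$ is a finite combination of values of the Riemann zeta function. In particular,
$$R(0)=(1-\sigma)\{\zeta(2-\sigma)-1\}.$$
As $y/(e^y-1)$ is decreasing, $R(0)$ increases with $\sigma$, from $\pi^2/6-1$ to $1$. In the limit, more than 64% of the posterior variance of $D_n(0)$ is due to ignorance of $q$.

## 3 Oracle intervals at growing frequencies

A species seen $l$ times can be confused with those whose frequencies differ from $l$ by an amount of order $\sqrt l$. According to the smoothed counts, the number of such species is of order
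$$\rho_n=m'_{l,n}\sqrt l .$$
The next theorem requires the smoothed counts to be accurate only on average over such windows. It allows $m_{l,n}=1$ with no species at the neighbouring frequencies.

**Theorem 2.** Consider the $\mathrm{PD}(\sigma,\theta)$ prior, a sequence of samples, and frequencies $l\to\infty$ with $m_{l,n}\ge1$ and $\rho_n\to\infty$. Assume that
$$\frac1{\rho_n}\sum_{j\ge1}m_{j,n}\,F\left(\frac{j-l}{\sqrt l}\right)\to\int_{\mathbb R}F(u)\,du\tag{3.1}$$
for every continuous $F$ that is $O(e^{-\varepsilon|u|})$ for some $\varepsilon>0$. Then
$$R_n(l)\simeq\frac{\zeta(3/2)}{4\sqrt{\pi l}}\,\frac{m_{l,n}}{m'_{l,n}},\tag{3.2}$$
and this tends to zero. Moreover, the oracle law of $n\alpha_l^{-1/2}\big(D_n(l)-\hat{\mathcal D}_n(l)\big)$ converges weakly, in posterior probability, to the standard Gaussian law.

Most large frequencies do not occur in a given sample. For a deterministic sequence $l_n\ge1$ with $l_n=o(n)$, we therefore consider the smallest observed frequency $l_n^*\ge l_n$. It exists with probability tending to one.

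**Theorem 3.** Let $\boldsymbol X_n$ be generated under the $\mathrm{PD}(\sigma,\theta)$ prior, and let $l_n=o(n)$.

1. If $l_n\to\infty$ and $l_n/n^{2\sigma/(1+2\sigma)}\to0$, then (3.2) holds in probability at $l=l_n^*$, and $R_n(l_n^*)\to0$ in probability.
2. If $l_n/n^{2\sigma/(1+2\sigma)}\to\infty$, then $R_n(l_n^*)\to1$ in probability.
3. The two conditions in part 1 are necessary for $R_n(l_n^*)\to0$ in probability.

The proof also shows that $m_{l,n}/m'_{l,n}\to1$ in probability when $l=o(n^{\sigma/(1+\sigma)})$. In this range (3.2) decreases like $l^{-1/2}$, with a constant free of $\sigma$ and $\theta$. Beyond it, $m'_{l,n}\to0$ while $m_{l,n}\ge1$, and the fraction rises again.

We now compare the intervals, for a general Gibbs-type prior. Fix a level in $(0,1)$. Let $C_n(l)$ be the equal-tailed credible interval, let $\tilde C_n(l)$ be the equal-tailed interval of the oracle law, and let $|\cdot|$ denote length.

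**Proposition 1.** Let $\boldsymbol X_n$ be generated, and $C_n(l)$ be computed, under a Gibbs-type prior $Q_h$. The following statements hold in probability.

1. For fixed $l\ge0$, $|\tilde C_n(l)|/|C_n(l)|\to\sqrt{1-R(l)}$.
2. For $l_n$ as in part 1 of Theorem 3, the endpoints of $\tilde C_n(l_n^*)$ and $C_n(l_n^*)$ differ by $o(|C_n(l_n^*)|)$.
3. For $l_n$ as in part 2 of Theorem 3, $|\tilde C_n(l_n^*)|/|C_n(l_n^*)|\to0$.

## 4 Illustrations

Arbel et al. (2017) simulate from Zeta distributions with exponents $1.5$ and $1.1$, which correspond to $\sigma=2/3$ and $\sigma=10/11$. Table 1 evaluates (2.1) at these values. The entries are large sample limits, and we make no claim about their accuracy at a given $n$.

*Table 1. The fraction $R(l)$, with the ratio of lengths $\sqrt{1-R(l)}$ in parentheses.*

| | $l=0$ | $l=1$ | $l=2$ |
|---|---|---|---|
| $\sigma=2/3$ | 0.867 (0.36) | 0.378 (0.79) | 0.260 (0.86) |
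| $\sigma=10/11$ | 0.962 (0.19) | 0.397 (0.78) | 0.263 (0.86) |
| $\zeta(3/2)/(4\sqrt{\pi l})$ | – | 0.368 | 0.261 |

The oracle's interval for $D_n(0)$ is about three to five times shorter than the credible interval, but most of this advantage is gone at $l=1$. The formula of Theorem 2, which is derived independently of (2.1), is already close at $l=2$. For $l=5$ and $l=10$ it gives ratios of lengths $0.91$ and $0.94$.

## Appendix

Section A1 contains the proofs of Theorems 1, 2 and 3 and of Proposition 1. Section A2 contains the computation of the covariance (2.2).

Until the proof of Theorem 3, the sample is fixed and all probabilities refer to the PD posterior. Write $k=k_n$, $m_j=m_{j,n}$ and
$$\pi_j(x)=\frac{e^{-x}x^j}{j!},\qquad \nu(dx)=\frac{\sigma x^{-1-\sigma}}{\Gamma(1-\sigma)}\,dx\quad(x>0).$$
For $j\ge1$, $\pi_j\nu/p_j$ is the $\mathrm{Gamma}(j-\sigma)$ law.

We index the species without reference to their ranks. Give each observed species an independent weight $x_i\sim\mathrm{Gamma}(N_i-\sigma)$. Independently, draw $\Lambda\sim\mathrm{Gamma}(k+\theta/\sigma)$, and let the weights of the unseen species form a Poisson process with intensity $\Lambda\pi_0\nu$. By Pitman (1996, Corollary 20) and Pitman and Yor (1997, Proposition 21), the normalized weights have the posterior law of the proportions. They are independent of the total weight $Y\sim\mathrm{Gamma}(\theta+n)$.

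Let $\mathcal G$ be the sigma-algebra generated by the unordered collection of all weights, or equivalently by $(q,Y)$. By the law of large numbers for the small weights, $\Lambda$ is $\mathcal G$-measurable. Let $Y_l\sim\mathrm{Gamma}(\alpha_l)$ be the total weight of the species with frequency $l$. Then $D_n(l)=Y_l/Y$, and its law given $\mathcal G$ is the oracle law.

Put $v_l=\operatorname{Var}\mathbb E[Y_l\,|\,\mathcal G]$. Independence gives $\alpha_l-v_l=\mathbb E[Y^2]\,\mathbb E\operatorname{Var}[D_n(l)\,|\,q]$, and so, by (1.1),
$$R_n(l)=\frac{v_l/\alpha_l-\hat{\mathcal D}_n(l)}{1-\hat{\mathcal D}_n(l)}.\tag{A.1}$$

### A1 Proofs

Let $H$ be the $L^2$ space of the measure $\pi_j(x)\nu(dx)$ on pairs $(x,j)$ with $j\ge0$. Let $\mathcal U$ and $\mathcal V$ be the closed subspaces of functions of $x$ alone and of $j$ alone. The projections on them are
$$Uf=\sum_{j\ge0}\pi_j(x)f(x,j),\qquad Vf=\frac{1}{p_j}\int f(x,j)\pi_j(x)\nu(dx)\quad(j\ge1),$$
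with $Vf=0$ at $j=0$, because that level has infinite mass. Let $\Pi$ be the projection on $(\mathcal U+\mathcal V)^\perp$. Let $\mathcal S$ be the linear span of the functions
$$r(x,j)=d(x)\left\{\frac{\mathbb 1\{j=a\}}{\pi_a(x)}-\frac{\mathbb 1\{j=b\}}{\pi_b(x)}\right\},\tag{A.2}$$
where $a\ne b$, $d\in C_c(0,\infty)$ and $\nu(d):=\int d(x)\nu(dx)=0$.

**Lemma 1.** $\mathcal S$ is a dense subspace of $(\mathcal U+\mathcal V)^\perp$.

*Proof.* Clearly $Ur=Vr=0$. Let $f$ be orthogonal to $\mathcal S$, $\mathcal U$ and $\mathcal V$. Orthogonality to (A.2) shows that $f(x,j)-f(x,0)$ is almost everywhere equal to a constant $g(j)$. The function $\arctan g$ is bounded and vanishes at $0$, so it belongs to $\mathcal V$. Since $Uf=0$,
$$0=\langle f,\arctan g\rangle=\int\operatorname{Cov}\big(g(P_x),\arctan g(P_x)\big)\,\nu(dx),$$
where $P_x$ is Poisson with mean $x$. The covariance is positive unless $g$ is constant. Hence $g=0$ and $f=Uf=0$. $\square$

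Let $f_l(x,j)=x\mathbb 1\{j=l\}$. For $f$ in the span of the $f_l$, of $\mathcal S$ and of $C_c(0,\infty)\subset\mathcal U$, put
$$S_n(f)=k^{-1/2}\Big\{\sum_if(x_i,N_i)-\mathbb E\Big[\sum_if(x_i,N_i)\,\Big|\,\Lambda\Big]\Big\}.$$
Under the assumption of Theorem 1, $\mathbb E\Lambda/k\to1$ and, by Scheffé's lemma, $\sum_j|m_j/k-p_j|\to0$. Adding the variances of independent terms gives
$$\mathbb E[S_n(f)^2]\to\|f-Vf\|^2.\tag{A.3}$$
The next lemma uses an exchange argument in the manner of Stein (1986).

**Lemma 2.** Under the assumption of Theorem 1, let $w\in\mathcal S$ and $t\in\mathbb R$. Then $\mathbb E[e^{\mathrm itS_n(w)}\,|\,\mathcal G]\to e^{-t^2\|w\|^2/2}$ in $L^1$, and $\mathbb E[S_n(w)\,|\,\mathcal G]\to0$ in $L^2$.

*Proof.* Let $\Phi=\Psi e^{\mathrm itS_n(w)}$, where $\Psi$ is $\mathcal G$-measurable and $|\Psi|\le1$. The error terms below are uniform in $\Psi$ and locally uniform in $t$. For $v\in C_c(0,\infty)$ and $j\ge0$, put
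$$A_j(v)=\sum_{i:N_i=j}\frac{v(x_i)}{\pi_j(x_i)}.$$
Then $A_j(v)/k\to\nu(v)$ in $L^2$. If $\nu(v)=0$, then $A_j(v)/\sqrt k$ is centered given $\Lambda$ and bounded in $L^2$.

Take $r$ as in (A.2) and $v$ with $\nu(v)=1$, and let $Z=A_a(d)A_b(v)-A_b(d)A_a(v)$. By the above, $k^{-3/2}Z-S_n(r)\to0$ in $L^1$.

Consider one species of frequency $a$ and one of frequency $b$. Division by $\pi_a$ and $\pi_b$ turns the laws of both weights into multiples of $\nu$. For frequency $0$ this is Mecke's formula, applied given $\Lambda$. The two weights can therefore be exchanged under the expectation, which gives
$$\mathbb E[\Phi Z]=\mathbb E\sum_{i:N_i=b}\ \sum_{i':N_{i'}=a}\frac{d(x_i)v(x_{i'})}{\pi_b(x_i)\pi_a(x_{i'})}\,(\Phi^{ii'}-\Phi),$$
where $\Phi^{ii'}$ is the value of $\Phi$ after the exchange. The exchange leaves $\Psi$ unchanged. With $\Delta=w(\cdot,a)-w(\cdot,b)$, it follows that
$$\Phi^{ii'}-\Phi=\mathrm itk^{-1/2}\{\Delta(x_i)-\Delta(x_{i'})\}\Phi+O(1/k).$$
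Hence
$$\mathbb E[\Phi S_n(r)]=\mathrm it\{\nu(d\Delta)\nu(v)-\nu(d)\nu(v\Delta)\}\mathbb E\Phi+o(1)=\mathrm it\langle r,w\rangle\mathbb E\Phi+o(1).$$

By linearity we may take $r=w$. Then $\partial_t\mathbb E\Phi=-t\|w\|^2\mathbb E\Phi+o(1)$, so $\mathbb E\Phi=e^{-t^2\|w\|^2/2}\mathbb E\Psi+o(1)$. Uniformity in $\Psi$ gives the first claim.

The identity at $t=0$ gives $\mathbb E[S_n(w)\,|\,\mathcal G]\to0$ in $L^1$. The first claim and (A.3) show that $S_n(w)^2$ is uniformly integrable, so the convergence also holds in $L^2$. $\square$

**Proof of Theorem 1.** Let $f=\sum_{l\le J}\lambda_lf_l$, and let
$$W_n=k^{-1/2}\sum_{l\le J}\lambda_l\big(Y_l-\mathbb E[Y_l\,|\,\mathcal G]\big)=S_n(f)-\mathbb E[S_n(f)\,|\,\mathcal G].$$
Given $\varepsilon>0$, Lemma 1 provides $w\in\mathcal S$, $c\in C_c(0,\infty)$ and $g\in\mathcal V$ with $\|f-w-c-g\|<\varepsilon$. In particular $\|w-\Pi f\|<\varepsilon$. The variable $S_n(c)$ is $\mathcal G$-measurable. Hence Lemma 2 and (A.3), applied to $f-w-c$, give
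$$\limsup_n\mathbb E[(W_n-S_n(w))^2]\le\varepsilon^2.$$
Letting $\varepsilon\to0$, we obtain $\mathbb EW_n^2\to\|\Pi f\|^2$ and $\mathbb E[e^{\mathrm itW_n}\,|\,\mathcal G]\to e^{-t^2\|\Pi f\|^2/2}$ in $L^1$.

Section A2 shows that $\langle\Pi f_l,\Pi f_{l'}\rangle=\Sigma_{ll'}$. Since $Y$ is $\mathcal G$-measurable and $Y/n\to1$ in probability, the Gaussian limit follows.

Finally, $(\alpha_l-v_l)/k\to\Sigma_{ll}$ and $\alpha_l/k\to\sigma(1-\sigma)_l/l!$. Also $k/n\to0$, because $\sum_jjp_j=\infty$. Thus (A.1) gives (2.1). $\square$

Theorem 2 needs a finer tool, because the quantity to be evaluated is itself negligible at the scale of Lemma 2. The next lemma says that the first order components of a symmetric function are much closer to one another than to zero.

**Lemma 3.** Let $y_1,\dots,y_N$, $N\ge3$, be independent, with densities $\gamma_i$ that are positive on a common support and satisfy $\int\gamma_j^2/\gamma_i\le\beta^2$ for all $i,j$. Let $\Psi$ be a symmetric function of these variables with variance at most one, and put $\psi_i(y)=\mathbb E[\Psi\,|\,y_i=y]$. Write $\|\delta\|_*^2=\max_i\int\delta^2/\gamma_i$. If $\int\delta=0$ and $\|\delta\|_*<\infty$, then for all $i,j$
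$$\Big|\int(\psi_i-\psi_j)\delta\Big|\le\frac{C\|\delta\|_*}{N},\qquad\Big|\int\psi_i\delta\Big|\le\frac{C\|\delta\|_*}{\sqrt N},$$
where $C$ depends only on $\beta$.

*Proof.* For a set $I$ of $s$ indices, let $a_I(\delta_1,\dots,\delta_s)$ be the integral of $\Psi$ against the product density in which the factors indexed by $I$ are replaced by $\delta_1,\dots,\delta_s$. It converges absolutely when the norms $\|\delta_u\|_*$ are finite. By the symmetry of $\Psi$, it does not depend on the order of its arguments.

Let $h_I$ be the norm of the component of $\Psi$ indexed by $I$ in the decomposition of Hoeffding (1948), so that $\sum_{I\ne\emptyset}h_I^2\le1$. If every $\delta_u$ has integral zero, then
$$|a_I(\delta_1,\dots,\delta_s)|\le h_I\prod_u\|\delta_u\|_*.$$

An argument equal to $\gamma_i$, with $i\in I$, can be deleted together with the index $i$. Therefore, for distinct $i,j,m$,
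$$\begin{aligned}a_i(\delta)-a_j(\delta)&=a_{ij}(\delta,\gamma_j-\gamma_i)\\&=a_{jm}(\delta,\gamma_j-\gamma_i)+a_{ijm}(\delta,\gamma_j-\gamma_i,\gamma_m-\gamma_i).\end{aligned}$$
Thus $|a_i(\delta)-a_j(\delta)|\le4\beta^2\|\delta\|_*(h_{jm}+h_{ijm})$. Fix $i$ and average over the $(N-1)(N-2)$ pairs $(j,m)$. By the Cauchy–Schwarz inequality, $a_i(\delta)$ is within $C\|\delta\|_*/N$ of $\bar a=N^{-1}\sum_ja_j(\delta)$. The same inequality gives $|\bar a|\le\|\delta\|_*/\sqrt N$. Since $a_i(\delta)=\int\psi_i\delta$, both bounds follow. $\square$

Let $\varphi$ be the standard Gaussian density, let $\kappa=\zeta(3/2)/(4\sqrt\pi)$, and put
$$\mathcal E(c)=\frac12\iiint\{c(y)-c(y')\}^2\varphi(y-u)\varphi(y'-u)\,dy\,dy'\,du.$$

**Lemma 4.** If $\mathcal E(c)<\infty$, then $yc(y)\varphi(y)$ is integrable and $\big(\int yc\varphi\big)^2\le\kappa\,\mathcal E(c)$. The constant $\kappa$ is optimal, even for $c\in C_c(\mathbb R)$.

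*Proof.* For some $u$, $c$ is square integrable against $\varphi(\cdot-u)$, and this gives the integrability. For $c\in L^2(\mathbb R)$, Plancherel's identity gives
$$\mathcal E(c)=\frac1{2\pi}\int|\hat c(\omega)|^2(1-e^{-\omega^2})\,d\omega.$$
The Fourier transform of $y\varphi$ has squared modulus $\omega^2e^{-\omega^2}$. The optimal constant on $L^2(\mathbb R)$, and by density on $C_c(\mathbb R)$, is therefore
$$\frac1{2\pi}\int\frac{\omega^2}{e^{\omega^2}-1}\,d\omega=\kappa .$$

For bounded $c$, let $\chi_B(y)=(1-|y|/B)_+$. Then
$$\mathcal E(c\chi_B)^{1/2}\le\mathcal E(c)^{1/2}+\|c\|_\infty\mathcal E(\chi_B)^{1/2},\qquad\mathcal E(\chi_B)\le\|\chi_B'\|_2^2=2/B.$$
Letting $B\to\infty$ proves the inequality for bounded $c$. Truncating the values of $c$ does not increase $\mathcal E$, so the general case follows by dominated convergence. $\square$

**Proof of Theorem 2.** Write $\rho=\rho_n$, $y_i=(x_i-l+\sigma)/\sqrt l$ and $u_i=(N_i-l)/\sqrt l$. Let species $1$ have frequency $l$, so that $\mathbb Ey_1=0$. Species with the same frequency have the same conditional law given $\mathcal G$. Hence
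$$\frac{v_l}{\alpha_l}=\frac{l}{l-\sigma}\,m_l\,s_n^2,\qquad s_n^2:=\operatorname{Var}\mathbb E[y_1\,|\,\mathcal G].\tag{A.4}$$

Let $I_A$ be the set of observed species with $|u_i|\le A$. By (3.1), $|I_A|\simeq2A\rho$ and $m_l/\rho\to0$. Also $n\ge(1+o(1))2A\rho l$ for every $A$, so $\hat{\mathcal D}_n(l)=o(m_l/\rho)$. By (A.1) and (A.4), the equivalence (3.2) follows if $\rho s_n^2\to\kappa$.

We use two facts about the density $\gamma_i$ of $y_i$. First, Stirling's formula gives $\gamma_i(y)-\varphi(y-u_i)\to0$, uniformly for bounded $y$ and $u_i$.

Second, consider Gamma densities with shape $l+O(\sqrt l)$ and rate $1+O(1/\sqrt l)$. The square of one divided by another is a bounded multiple of a third. Indeed, the multiple is the exponential of a second difference of $\log\Gamma(a)-a\log b$, whose second derivatives in $(a,a)$, $(a,b)$ and $(b,b)$ are $O(1/l)$, $O(1)$ and $O(l)$. Consequently,
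$$\max_{i,j\in I_A}\int(1+y^4)\,\gamma_j^2/\gamma_i=O(1).\tag{A.5}$$

*Lower bound.* Let $c\in C_c(\mathbb R)$. The sum of $c(y_i)$ over all species is $\mathcal G$-measurable, and the unseen species contribute $O(ke^{-l/2})$ to its variance. The Cauchy–Schwarz inequality gives
$$s_n^2\ge\frac{\operatorname{Cov}(y_1,c(y_1))^2}{\sum_{i:N_i\ge1}\operatorname{Var}c(y_i)+O(ke^{-l/2})}.\tag{A.6}$$
Markov's inequality for $e^{tx_i}$, with $1-t=e^{\pm1/\sqrt l}$, shows that for all observed species
$$\operatorname{Var}c(y_i)\le\|c\|_\infty^2\,\mathbb P[c(y_i)\ne0]\le Ce^{-|u_i|},\tag{A.7}$$
where $C$ depends only on $c$. Since $ke^{-l/2}=o(\rho)$, it follows from (3.1) and (A.7) that the denominator in (A.6) is $\rho\{\mathcal E(c)+o(1)\}$. The numerator tends to $(\int yc\varphi)^2$. By Lemma 4, $\liminf\rho s_n^2\ge\kappa$.

*Upper bound.* Let $\Psi=\mathbb E[y_1\,|\,\mathcal G]/s_n$ and $\psi_i(y)=\mathbb E[\Psi\,|\,y_i=y]$. Let $c_n$ be $\sqrt\rho\,\psi_1$, shifted by a constant so that $\int_{-1}^1c_n=0$. Then
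$$\sqrt\rho\,s_n=\int yc_n\gamma_1.$$
The conditional expectation of $\Psi$ given $(y_i)_{i\in I_A}$ is symmetric in these variables, so Lemma 3 applies to it by (A.5).

For $\delta$ supported in $[-B,B]$ we have $\|\delta\|_*=O(\|\delta\|_2)$. By duality, Lemma 3 shows that $c_n$ is bounded in $L^2[-B,B]$. It also shows that $\sqrt\rho\,\psi_i-c_n$ is within $O(\rho^{-1/2})$ of a constant in that space, uniformly in $i\in I_A$. Since $\sum_i\operatorname{Var}\psi_i(y_i)\le1$, we obtain
$$\frac12\iint_{[-B,B]^2}\{c_n(y)-c_n(y')\}^2\,\frac1\rho\sum_{i\in I_A}\gamma_i(y)\gamma_i(y')\,dy\,dy'\le1+o(1).$$
By (3.1), the normalized sum converges uniformly on $[-B,B]^2$ to $\int_{-A}^A\varphi(y-u)\varphi(y'-u)\,du$.

From any subsequence we can extract a further one along which $c_n$ converges to some $c$, weakly in every $L^2[-B,B]$. Weak lower semicontinuity, followed by $A,B\to\infty$, gives $\mathcal E(c)\le1$.

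To control the tails, let $\delta_B=y\varphi\mathbb 1_{[-B,B]}$, which has integral zero. Lemma 3 on $I_1$ gives
$$\Big|\sqrt\rho\,s_n-\int c_n\delta_B\Big|\le C\,\|y\gamma_1-\delta_B\|_*.$$
By (A.5) and the local convergence of $\gamma_1$, the upper limit of the right side is $O(1/B)$. Hence $\sqrt\rho\,s_n\to\int yc\varphi$ along the subsequence. By Lemma 4 this limit is at most $\sqrt\kappa$, which completes the proof of (3.2).

*Gaussian limit.* Let $W=(Y_l-\alpha_l)/\sqrt{\alpha_l}$, and let $\mathbb P_t$ have density proportional to $e^{tW}$. Under $\mathbb P_t$ the weights with frequency $l$ have rate $1-t/\sqrt{\alpha_l}$, and nothing else changes. So (A.5) holds uniformly for bounded $t$. The second bound in Lemma 3, with $\delta=(y-\mathbb E_ty_1)\gamma_1$, then gives $\operatorname{Var}_t\mathbb E_t[y_1\,|\,\mathcal G]=O(1/\rho)$. Therefore
$$\operatorname{Var}_t\mathbb E_t[W\,|\,\mathcal G]=O(m_l/\rho)\to0.$$

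The ratio $Z_t=\mathbb E[e^{tW}\,|\,\mathcal G]/\mathbb Ee^{tW}$ satisfies $\partial_tZ_t=Z_t(\mathbb E_t[W\,|\,\mathcal G]-\mathbb E_tW)$. Hence $\mathbb E|\partial_tZ_t|\to0$ locally uniformly, and $Z_t\to1$ in $L^1$. Since $\mathbb Ee^{tW}\to e^{t^2/2}$, the law of $W$ given $\mathcal G$ converges in probability to the standard Gaussian law. The claim for $D_n(l)=Y_l/Y$ follows from $Y=n+O_{\mathbb P}(\sqrt n)$ and $\alpha_l/n\to0$. $\square$

**Proof of Theorem 3.** The sample is now random. The predictive rule of the PD prior gives the probability that one given set, or two given disjoint sets, are blocks of the sample partition. Summing over the sets yields
$$\mathbb EM_{j,n}=\frac{p_j}{\sigma}\,\frac{n!}{(n-j)!}\,\frac{(\theta+\sigma)_{n-j}}{(\theta+1)_{n-1}}\simeq C_1p_jn^\sigma$$
and
$$\begin{aligned}\mathbb E\big[M_{j,n}(M_{j',n}-\mathbb 1\{j=j'\})\big]&=\frac{p_jp_{j'}}{\sigma^2}\,\frac{n!}{(n-j-j')!}\,\frac{(\theta+\sigma)(\theta+2\sigma)_{n-j-j'}}{(\theta+1)_{n-1}}\\&\simeq C_2p_jp_{j'}n^{2\sigma}.\end{aligned}\tag{A.8}$$
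Both equivalences are uniform in $j,j'\le2l_n$, and $C_1,C_2$ depend only on $(\sigma,\theta)$.

Take weights $w_j\in[0,1]$, depending on $n$ and supported on $j\le2l_n$, such that $n^\sigma\sum_jw_jp_j\to\infty$. Put
$$\Xi_w=\frac{\sum_jw_jM_{j,n}}{n^\sigma\sum_jw_jp_j}.$$
The moment formulas give $\mathbb E[\Xi_w\Xi_{w'}]\to C_2$ for any two such systems of weights, equal or not. Thus $\Xi_w-\Xi_{w'}\to0$ in $L^2$. Choosing $w'_j=\mathbb 1\{j=1\}$ and using (1.2), we get
$$\sum_jw_jM_{j,n}\simeq K_n\sum_jw_jp_j\quad\text{in probability}.\tag{A.9}$$
Put $r_n=n^\sigma l_n^{-\sigma-1/2}$. By (1.2), this is the order of $\rho_n$ at $l=l_n$.

*Part 1.* Here $r_n\to\infty$. In (3.1) with $l=l_n$, the terms with $j\notin[l_n/2,2l_n]$ add up to $O(K_ne^{-\varepsilon\sqrt{l_n}/2})=o(\rho_n)$. Apply (A.9) to the other terms, treating the positive and negative parts of $F$ separately. This shows that (3.1) holds in probability.

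Countably many functions $F$ determine (3.1). So every subsequence has a further one along which, almost surely, (3.1) holds for all $F$. Along it $l_n^*-l_n=o(\sqrt{l_n})$, and (3.1) also holds at $l=l_n^*$. Theorem 2 now applies.

*Parts 2 and 3.* Suppose that $r_n=O(1)$. Let species $1$ have frequency $l=l_n^*$, and let $B_n$ be the sum of $e^{-|u_i|}$ over the other observed species. We claim that $B_n=O_{\mathbb P}(r_n)$.

Let $\omega_n\to\infty$ with $\omega_n=o((n/l_n)^\sigma)$, and put
$$J_n=[\,l_n,\ l_n+\omega_nl_n(l_n/n)^\sigma\,].$$
Then $n^\sigma\sum_{j\in J_n}p_j$ is of order $\omega_n$, so (A.9) gives $\mathbb P[l_n^*\in J_n]\to1$. On this event, the species with frequency outside $[l_n/2,2l_n]$ contribute at most $ne^{-\sqrt{l_n}/3}=o(r_n)$ to $B_n$. By (A.8), the expected contribution of the others is at most a constant times
$$n^{2\sigma}\sum_{j\in J_n}\ \sum_{l_n/2\le j'\le2l_n}p_jp_{j'}e^{-|j'-j|/\sqrt j}=O(\omega_nr_n).$$
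Since $\omega_n$ may diverge arbitrarily slowly, the claim follows.

As $m_l\le1+B_n$, we have $\hat{\mathcal D}_n(l)\to0$ in probability. For nonzero $c\in C_c(\mathbb R)$, (A.4), (A.6) and (A.7) give
$$\frac{v_l}{\alpha_l}\ge\frac{(\int yc\varphi)^2+o_{\mathbb P}(1)}{\int c^2\varphi+CB_n+o_{\mathbb P}(1)}.$$
By (A.1), $R_n(l_n^*)$ is then bounded away from zero in probability. If $r_n\to0$, let $c$ approach the identity function in $L^2(\varphi)$. This proves part 2.

If a condition of part 1 fails, then along a subsequence either $r_n=O(1)$ or $l_n$ is constant. We have just treated the first case. In the second, Theorem 1 gives a positive limit. This proves part 3. $\square$

**Proof of Proposition 1.** First take the $\mathrm{PD}(\sigma,0)$ prior. In all three cases $\alpha_l\to\infty$ and $\alpha_l/n\to0$ in probability. By (1.1), the posterior law of $n\alpha_l^{-1/2}(D_n(l)-\hat{\mathcal D}_n(l))$ tends to the standard Gaussian law. Part 1 then follows from Theorem 1 and (1.2). Part 2 follows from Theorem 2, along the subsequences used in the proof of Theorem 3. Part 3 follows from $R_n(l_n^*)\to1$ and Chebyshev's inequality.

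Under $Q_h$, the joint law of $q$ and all the draws has density $h(T)$ with respect to the law just considered. Convergence in probability is therefore preserved, and the oracle law is unchanged. It remains to compare the two posteriors.

Let $\mathbb E_0$ refer to $\mathrm{PD}(\sigma,0)$, and put $H_n=\mathbb E_0[h(T)\,|\,\boldsymbol X_n]$. The total variation distance between the posteriors is
$$\frac{\mathbb E_0\big[\,|h(T)-H_n|\;\big|\;\boldsymbol X_n\big]}{2H_n}.$$
Its mean under $Q_h$ is at most $\mathbb E_0|h(T)-H_n|/2$. This tends to zero by martingale convergence, because (1.2) makes $T$ a function of the infinite sample. The two credible intervals thus have the same endpoints, up to a vanishing fraction of their length. $\square$

### A2 Details on the derivation of $\langle\Pi f_l,\Pi f_{l'}\rangle=\Sigma_{ll'}$

Let $\chi=\mathbb 1\{j\ge1\}$. Put $F_0=f_0-\sigma\chi$ and $F_l=(x-l+\sigma)\mathbb 1\{j=l\}$ for $l\ge1$. Then $\Pi F_l=\Pi f_l$, and the $F_l$ are orthogonal with $\|F_l\|^2=\sigma(1-\sigma)_l/l!$.

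For $z\in[0,1)$, let $s=1/(1-z)$ and
$$F^z=\sum_{l\ge0}z^lF_l=(x-j+\sigma)z^j-\sigma,$$
so that $\langle F^z,F^{z'}\rangle=\sigma(1-zz')^{\sigma-1}$. For $u\ge1$, define $b_u\in\mathcal U$ and $c_u\in\mathcal V$ by
$$b_u(x)=\partial_u\big[u^\sigma(1-e^{-x/u})\big],\qquad c_u(j)=\partial_u\big[u^\sigma\{1-(1-1/u)^j\}\big].$$

We use the Poisson generating function, the Gamma Laplace transform and the identity $\int(1-e^{-\lambda x})\nu(dx)=\lambda^\sigma$. Differentiating under the integral sign gives
$$Uc_u=b_u,\qquad Vb_u=c_{u+1}+\sigma\{u^{\sigma-1}-(u+1)^{\sigma-1}\}\chi,$$
$$\langle b_u,b_v\rangle=\sigma(1-\sigma)(u+v)^{\sigma-2},\qquad\langle c_u,\chi\rangle=0.$$
Direct calculation also gives $UF^z=-s^{1-\sigma}b_s$ and $VF^z=-\sigma\chi$.

Let $e_u=b_u-c_{u+1}$. These identities imply $\|c_{u+1}\|^2=\langle c_{u+1},b_u\rangle=\langle b_{u+1},b_u\rangle$, and hence
$$\|e_u\|^2=\|b_u\|^2-\langle b_{u+1},b_u\rangle=O(u^{\sigma-3}).$$
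Since $\sigma<1$, the series in
$$r^z=F^z+s^{1-\sigma}\sum_{i\ge0}e_{s+i}$$
converges absolutely in $H$. The sums
$$\sum_{i\ge0}Ue_{s+i}=b_s,\qquad\sum_{i\ge0}Ve_{s+i}=\sigma s^{\sigma-1}\chi$$
are telescopic, so $Ur^z=Vr^z=0$. As $r^z-F^z$ lies in the closure of $\mathcal U+\mathcal V$, we conclude that $r^z=\Pi F^z$. With $s'=1/(1-z')$,
$$\langle\Pi F^z,\Pi F^{z'}\rangle=\langle r^z,F^{z'}\rangle=\sigma(1-zz')^{\sigma-1}-\sigma(1-\sigma)(ss')^{1-\sigma}\sum_{i\ge0}(s+s'+i)^{\sigma-2}.$$

The Laguerre generating function is $\ell_z(y)=s^{1-\sigma}e^{-(s-1)y}$. It satisfies
$$\mathbb E[\ell_z(G)\ell_{z'}(G)]=(1-zz')^{\sigma-1},$$
$$\mathbb E[\ell_z(G)\ell_{z'}(G)Ge^{-(i+1)G}]=(1-\sigma)(ss')^{1-\sigma}(s+s'+i)^{\sigma-2}.$$
Summing over $i$ gives
$$\langle\Pi F^z,\Pi F^{z'}\rangle=\sigma\,\mathbb E\left[\ell_z(G)\ell_{z'}(G)\left(1-\frac G{e^G-1}\right)\right].$$
Both sides are absolutely convergent power series in $(z,z')$. Equating coefficients yields (2.2). $\square$
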